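# THREE REGRET REGIMES FOR EULER AND MULTISTEP ENERGY RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic Euler's heavy ball (SEHB) is derived by tracking $\sqrt{f+c}$ with Euler's method and keeping the resulting energy positive. We determine the best regret that this design allows, both for Euler's method and for its linear multistep replacements. We consider all deterministic algorithms that keep the energy nonnegative, with a known horizon $T$ and bounded Lipschitz convex losses on a cube. Suppose that the generating function $b(z)$ of the rule has no zero on the unit circle and that $c$ exceeds a constant depending on $b$. Then the minimax regret has order

- $\sqrt T+T/c$ if $b$ has no zero in the unit disc;
- $\sqrt T+Te^{-\Theta(c)}$ if $b$ has a zero in the disc but none in $[0,1)$;
- $\sqrt T$ if $b$ has a zero in $[0,1)$.

Euler's method and the Adams–Bashforth weights with up to six steps belong to the first regime. The seven-step weights belong to the second, and Euler's method with a one-round lag belongs to the third. For Euler's method in one dimension, the minimax regret lies between $T/(4c+12)$ and $T/(4c)+c$.

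## 1 INTRODUCTION

Energy-based optimizers carry an auxiliary variable $r$ that approximates the square root of the shifted loss $f+c$. AEGD (Liu & Tian, 2020) brought this device from the numerical analysis of gradient flows to machine learning. SEHB (Anonymous, n.d.) interprets the update of $r$ as Euler's method and adds heavy ball momentum. AEGDM and SGEM (Liu & Tian, 2022a;b) also combine energy with momentum.

The regret bounds for these momentum methods contain the reciprocal of the final energy. The SEHB paper treats that factor as a constant and concludes that the regret is $O(\sqrt T)$. Liu & Tian (2022a, Remark 4.4) describe their bound as a posteriori and ask when the average regret can fail to vanish. Each analysis concerns one parameter update. None says what the energy itself costs, or whether another numerical rule would cost less.

The closest lower bounds concern limited movement. Chen et al. (2020) bound the number of switches. Wang et al. (2021) bound the total distance travelled by $S\ge1$ and obtain minimax regret $\Theta(\sqrt T+T/S)$ on the unit ball. These results do not apply to an energy, because its increments are signed. An algorithm can regain energy by moving uphill, so its total movement is unrestricted.

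In this paper we fix only the energy rule and optimize over all parameter updates. For Euler's method, we show that regaining energy does not improve even the leading constant when $d=1$ and $1\ll c\ll\sqrt T$. For other rules it can help greatly. Among rules with no zero on the unit circle, the shift $c$ needed for $O(\sqrt T)$ regret has order $\sqrt T$, $\log T$ or $1$, and the location of the zeros decides which. Zeros of the same kind govern the recovery of dynamics by multistep methods (Keller & Du, 2021). In our problem, the interval $[0,1)$ plays an additional role.

## 2 NOTATION AND PRELIMINARIES

**Notation.** Products of vectors are element-wise, $\theta_{t,i}$ is coordinate $i$ of $\theta_t$, and $\operatorname{sgn}0=1$. A *filter* is a Laurent series $k(z)=\sum_jk_jz^j$ that converges in a neighborhood of the unit circle. It acts on bounded two-sided sequences by $(kx)_t=\sum_jk_jx_{t-j}$. Composing filters multiplies their series.

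**Online convex optimization framework.** We use the model of Zinkevich (2003) on $\mathcal F=[-1,1]^d$. Each loss $f_t$ is convex and differentiable, with $0\le f_t\le4$ and $\|\nabla f_t\|_\infty\le1$ on $\mathcal F$. An algorithm is deterministic, knows $T$, and chooses $\theta_t\in\mathcal F$ from $f_1,\dots,f_{t-1}$. Its regret is

$$\sum_{t=1}^Tf_t(\theta_t)-\min_{\theta\in\mathcal F}\sum_{t=1}^Tf_t(\theta).$$

**Euler's method and multistep rules.** For $c>0$, let $G_t=\nabla f_t(\theta_t)/(2\sqrt{f_t(\theta_t)+c})$, with $G_t=0$ for $t\le0$. A *rule* is a real power series $b(z)=\sum_{j\ge0}b_jz^j$ with radius of convergence greater than $1$ and with $b(1)=1$. Its energy is defined by

$$r_{1,i}=\sqrt{f_1(\theta_1)+c},\qquad r_{t+1}=r_t+\Big(\sum_{j\ge0}b_jG_{t-j}\Big)(\theta_{t+1}-\theta_t).\tag{1}$$

The choice $b=1$ is Euler's method, Equation (1) of the SEHB paper.

An algorithm is *admissible* if $r_{t,i}\ge0$ for all $t\le T+1$, all $i$ and all loss sequences. The energy need not be monotone. We write $V_b(T,c)$ for the infimum of the worst-case regret over admissible algorithms.

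## 3 ALGORITHMS AND REGRET ANALYSIS

In this section we describe the algorithms that attain the upper bounds and then state the results. The proofs are in the appendix.

### 3.1 Algorithms

Each coordinate $i$ is handled separately. Put

$$\ell_t=\partial_if_t(\theta_t),\qquad h_t=2\sqrt c\,G_{t,i},\qquad m=bh,\qquad a_t=m_t-m_{t-1}.\tag{2}$$

Up to scaling and a bounded term, the energy spent is $\sum_ta_t\theta_t$.

If $b$ has no zero in the closed unit disc, projected gradient descent turns out to be optimal in order. Suppose instead that $b(\zeta)=0$ with $|\zeta|<1$, and define

$$n=\frac{(1-\zeta)\,z\,b(z)}{z-\zeta}\,h,\qquad p_t=\frac{n_t-n_{t-1}}{1-\zeta},\qquad \pi_t=m_{t-1}+2\operatorname{Re}p_t.\tag{3}$$

The filter defining $n$ is a power series without constant term. Hence $n_t$, $p_t$ and $\pi_t$ are known before round $t$. Multiplying that filter by $1-\zeta/z$ gives $(1-\zeta)b$, so

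$$a_t=p_t-\zeta p_{t+1}.\tag{4}$$

Algorithm 1 runs Hedge (Freund & Schapire, 1997) and at times corrects it with the prediction $\pi_t$, in the spirit of optimistic learning (Rakhlin & Sridharan, 2013). When the gradients vary quickly, the correction regains energy. When they vary slowly, it lowers the loss. Algorithm 2 is available when $\zeta\in[0,1)$, and it trades loss for energy. The constants $\alpha,B_0,K,M$ depend only on $b$ and are fixed in Lemma 5.

**Algorithm 1** EPOCH($\eta$)

```
1: S ← 0, A ← 0
2: loop
3:     B ← 0
4:     while B < B₀ do                       (active phase)
5:         x_t ← −tanh(ηS),  v_t ← 1 − x_t²
6:         play θ_t = x_t − α v_t π_t
7:         S ← S + ℓ_t,  A ← A + v_t h_t²,  B ← B + v_t a_t²
8:         if A ≥ K/η then return
9:     for ⌈1/η⌉ rounds do                   (rest phase)
10:        play θ_t = x_t = −tanh(ηS), then set S ← S + ℓ_t
```

**Algorithm 2** RECHARGE($\varepsilon$)

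```
1: X ← 0
2: while X > −M do
3:     play θ_t = −sgn(n_t − (1−ε) n_{t−1})
4:     X ← X + a_t θ_t
```

Each play uses one round. The sequences in (2) and (3) are never reset. In the second regime we run epochs one after another and halve $\eta$ each time. In the third we keep $\eta$ fixed and alternate epochs with recharges.

### 3.2 Regret Analysis

**Theorem 1.** *Let $b$ be a rule with no zero on the unit circle. There are constants $c_0=c_0(b)$ and $C=C(b,d)$ such that the following hold for all $c\ge c_0$ and $T\ge1$.*

*(i) If $b$ has no zero in the open unit disc, then*
$$C^{-1}\big(\sqrt T+T/c\big)\le V_b(T,c)\le C\big(\sqrt T+T/c\big).$$

*(ii) If $b$ has a zero in the open unit disc but none in $[0,1)$, then*
$$C^{-1}\big(\sqrt T+Te^{-Cc}\big)\le V_b(T,c)\le C\big(\sqrt T+Te^{-c/C}\big).$$

*(iii) If $b$ has a zero in $[0,1)$, then*
$$C^{-1}\sqrt T\le V_b(T,c)\le C\sqrt T.$$

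**Corollary 1.** *Under these assumptions, a fixed $c\ge c_0$ permits sublinear regret if and only if $b$ has a zero in $[0,1)$. Among shifts $c\ge c_0$, the smallest order that permits $O(\sqrt T)$ regret is $\sqrt T$ in case (i), $\log T$ in case (ii), and $1$ in case (iii).*

For Euler's method we also obtain explicit constants.

**Theorem 2.** *For $b=1$, $d=1$, all $c>0$ and all $T\ge1$,*
$$\frac{T}{4c+12}\le V_1(T,c)\le\frac T{4c}+c.$$

**Remark.** SEHB with momentum does not satisfy (1) exactly, but the proof of Theorem 2 still applies. Project its iterates onto $\mathcal F$, and take any nonincreasing step sizes and any momenta $0\le\gamma_t\le\gamma<1$. Its worst-case regret is then at least $(1-\gamma)T/(4c+12)$. For fixed $c$ and $\gamma$, it therefore has no $O(\sqrt T)$ bound that is uniform over the losses.

## 4 EXAMPLES

| Rule | $b(z)$ | Case | Shift for $O(\sqrt T)$ regret |
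|---|---|---|---|
| Euler | $1$ | (i) | $\sqrt T$ |
| Moving average, fixed $0<\gamma<1$ | $(1-\gamma)/(1-\gamma z)$ | (i) | $\sqrt T$ |
| Two steps, $w<1/2$ | $1-w+wz$ | (i) | $\sqrt T$ |
| Two steps, $1/2<w<1$ | $1-w+wz$ | (ii) | $\log T$ |
| Two steps, $w\ge1$ | $1-w+wz$ | (iii) | $1$ |
| Adams–Bashforth, 1 to 6 steps | see below | (i) | $\sqrt T$ |
| Adams–Bashforth, 7 steps | see below | (ii) | $\log T$ |

### 4.1 Two-Step Rules

For $w\ne0$, the only zero is $1-1/w$, which gives the three rows above. The choice $w=1$ is Euler's method with $G_{t-1}$ in place of $G_t$. At a sufficiently large fixed $c$, this one-round lag lowers the minimax regret from order $T$ to order $\sqrt T$.

### 4.2 Adams–Bashforth Weights

The $q$-step rule is $b(z)=\sum_{j<q}\beta_j(1-z)^j$, where

$$60480\,(\beta_0,\dots,\beta_6)=(60480,\,30240,\,25200,\,22680,\,21084,\,19950,\,19087).$$

For $q\le7$ it is clearly positive on $[0,1]$. It has no zero in the closed disc for $q\le6$, and it has one for $q=7$. This threshold appears in Keller & Du (2021), and it can be checked by the Schur–Cohn test. A real polynomial $P$ of degree $D$ with $P_0\neq0$ is zero-free in the closed disc exactly when $\mu=P_D/P_0$ satisfies $|\mu|<1$ and $P(z)-\mu z^DP(1/z)$ is zero-free there. The successive values of $\mu$ are approximately as follows.

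| $q$ | Values of $\mu$ |
|---|---|
| 2 | −0.33 |
| 3 | 0.22, −0.57 |
| 4 | −0.16, 0.51, −0.65 |
| 5 | 0.13, −0.49, 0.70, −0.62 |
| 6 | −0.11, 0.47, −0.79, 0.93, −0.36 |
| 7 | 0.10, −0.46, 0.89, −2.07 |

It remains to exclude zeros on the circle for $q=7$. Eisenstein's criterion at the prime $7$, in the variable $1-z$, shows that $b$ is irreducible over $\mathbb Q$. A zero on the circle would be shared with $z^6b(1/z)$. The two polynomials would then be proportional, and hence equal because they agree at $z=1$. But $60480\,b_0=198721$ and $60480\,b_6=19087$.

## 5 CONCLUSION

At a fixed shift, keeping an Euler energy nonnegative forces linear regret, whatever deterministic parameter update is used. Among rules with no zero on the unit circle, a zero inside the disc reduces the shift needed for optimal regret from $\sqrt T$ to at most order $\log T$. A zero in $[0,1)$ reduces it to a constant.

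Several questions remain. First, we do not classify rules with zeros on the circle, although Lemma 3 gives linear regret at fixed $c$ for those with no zero in $[0,1)$. Second, our algorithms use the horizon. Finally, they are designed for worst-case regret, and we have not tested them on neural networks.

## REFERENCES

Anonymous. A new variant of stochastic heavy ball optimization method for deep learning. Manuscript under double-blind review, n.d.

Lin Chen, Qian Yu, Hannah Lawrence, and Amin Karbasi. Minimax regret of switching-constrained online convex optimization: No phase transition. In *NeurIPS*, 2020.

Yoav Freund and Robert E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

Rachael Keller and Qiang Du. Discovery of dynamics using linear multistep methods. *SIAM Journal on Numerical Analysis*, 2021.

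Hailiang Liu and Xuping Tian. AEGD: Adaptive gradient descent with energy. arXiv:2010.05109, 2020.

Hailiang Liu and Xuping Tian. An adaptive gradient method with energy and momentum. arXiv:2203.12191, 2022a.

Hailiang Liu and Xuping Tian. SGEM: Stochastic gradient with energy and momentum. arXiv:2208.02208, 2022b.

George Pólya. Über positive Darstellung von Polynomen. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich*, 1928.

Alexander Rakhlin and Karthik Sridharan. Online learning with predictable sequences. In *COLT*, 2013.

Guanghui Wang, Yuanyu Wan, Tianbao Yang, and Lijun Zhang. Online convex optimization with continuous switching constraint. arXiv:2103.11370, 2021.

George Zames and Peter Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 1968.

Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

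## APPENDIX

Throughout, $C$ denotes a positive constant that depends only on $b$ and may change from line to line. We work with scalar sequences $\theta_t,\ell_t,h_t\in[-1,1]$ and set $\ell_t=h_t=0$ outside $[1,T]$. As before, $m=bh$ and $a=(1-z)m$. For an interval $I$ of rounds, define

$$R(I)=\sum_{t\in I}\ell_t\theta_t+\Big|\sum_{t\in I}\ell_t\Big|,\qquad X(I)=\sum_{t\in I}a_t\theta_t,\qquad W_t=\sum_{\tau=1}^tm_\tau(\theta_\tau-\theta_{\tau+1}).$$

The linear regret $R$ is subadditive over consecutive intervals. Summation by parts gives $W_t=X([1,t])-m_t\theta_{t+1}$, so

$$|W_t-X([1,t])|\le C.\tag{5}$$

### A LOWER BOUNDS

Fix an admissible algorithm with worst-case regret $R^*$. Present it with the losses

$$f_t(\theta)=2+\ell_t(\theta-\theta_t),$$

acting on the first coordinate only, and take $h=\ell$ in this section. These losses belong to our class, and their regret is $R([1,T])$. Since $f_t(\theta_t)=2$, Equation (1) reads $r_{t+1}=\sqrt{c+2}-W_t/(2\sqrt{c+2})$. For every sequence $\ell$ and every $t\le T$, we therefore have

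$$W_t\le E:=2c+4,\qquad X([1,t])\le CE,\qquad R([1,t])\le R^*.\tag{6}$$

The last inequality holds because the sequence may be continued by zeros.

We will use the following consequence of Hölder's inequality:

$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}.\tag{7}$$

With independent uniform signs $\ell_t$ and $Y=\sum_t\ell_t$, it gives the classical bound $R^*\ge\sqrt{T/3}$.

**LEMMA 1.** *If $b=1$, then $R^*\ge T/(2E+4)$.*

*Proof.* Let $\eta=(E+2)/T$ and $y_1=0$. Define

$$u_t=\theta_t-y_t,\qquad\ell_t=\operatorname{sgn}u_t,\qquad y_{t+1}=y_t-\eta\ell_t.$$

Then
$$\ell_t(\theta_t-\theta_{t+1})=\eta+\ell_t(u_t-u_{t+1})\ge\eta+|u_t|-|u_{t+1}|.$$
Summing gives $E\ge\eta T-|u_{T+1}|$. Hence $|u_{T+1}|\ge2$ and $|y_{T+1}|\ge1$.

Let $t$ be the first round with $Y:=|y_{t+1}|\ge1$, so that $Y\le1+\eta$. We have $\ell_\tau\theta_\tau\ge\ell_\tau y_\tau=(y_\tau^2-y_{\tau+1}^2+\eta^2)/(2\eta)$ and $|\sum_{\tau\le t}\ell_\tau|=Y/\eta$. Therefore

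$$R([1,t])\ge\frac{\eta^2t-Y^2+2Y}{2\eta}=\frac{1+\eta^2t-(Y-1)^2}{2\eta}\ge\frac1{2\eta}.\qquad\square$$

*Proof of the Remark.* Projected SEHB starts from $v_1=0$ and uses $r_{t+1}=r_t/(1+2\eta_tG_t^2)$ and $v_{t+1}=\gamma_tv_t+G_t$. Its step has length at most $w_t|v_{t+1}|$, where $w_t=2\eta_tr_{t+1}$. The weights $w_t$ are nonincreasing, and $\sum_tw_tG_t^2=r_1-r_{T+1}\le r_1$. By Cauchy–Schwarz,

$$\sum_t|G_t||\theta_{t+1}-\theta_t|\le\sum_{j\ge0}\gamma^j\sum_{t>j}\sqrt{w_t}|G_t|\sqrt{w_{t-j}}|G_{t-j}|\le\frac{r_1}{1-\gamma}.$$

Thus $W_t\le E/(1-\gamma)$ for $b=1$. The proof of Lemma 1 applies with this budget. $\square$

**LEMMA 2.** *If $b$ has no zero in the closed unit disc, then $R^*\ge T/(CE)$.*

*Proof.* We construct random losses on which expected gain is proportional to the expectation of $X([1,T])$.

Choose $\varrho>1$ such that $b$ is analytic and zero-free on $|z|\le\varrho$. Put

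$$\phi(z)=(z-1)b(z),\qquad D_s(z)=\frac{\phi(s)-\phi(z)}{s-z}=\int_0^1\phi'\big(z+\tau(s-z)\big)\,d\tau.$$

As $s\to1$, $D_s$ converges to $D_1=b$ uniformly on that disc. Let $s=N/(N-1)$ for an integer $N\ge N_0$, where $N_0$ is a large constant. Then $|D_s|\ge1/C$ on the disc and $1/2\le b(s)\le2$. By Cauchy's estimates, the real power series $k=1/D_s$ satisfies $|k_j|\le C\varrho^{-j}$. Also $k(1)=1/b(s)\ge1/2$. Fix $\kappa>0$, independent of $N$, with $\kappa\sum_j|k_j|\le1$.

Let $y_t=0$ for $t\le0$ and let $y_1$ be a uniform sign. In each later round, flip the sign independently with probability $1/(2N)$. Set $\ell_t=\kappa(ky)_t$ for $t\le T$. Since $a=-\phi\ell$, for $t\le T$ we have

$$\phi(s)\ell_t+a_t=\kappa(sy_t-y_{t-1}).$$

The right side has conditional mean zero given $y_1,\dots,y_{t-1}$, and these variables determine $\theta_t$. Using $\phi(s)\ge1/(2N)$ and (6), we obtain

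$$\mathbb E\sum_{t=1}^T\ell_t\theta_t=-\frac{\mathbb EX([1,T])}{\phi(s)}\ge-CNE.\tag{8}$$

Next let $Y=\sum_{t\le T}y_t$. Because $\sum_jj|k_j|\le C$, we have $|\sum_t\ell_t|\ge\kappa|Y|/2-C$. For $1\le t_1\le t_2\le t_3\le t_4$, independence of the flips gives

$$\mathbb Ey_{t_1}y_{t_2}=s^{-(t_2-t_1)},\qquad\mathbb Ey_{t_1}y_{t_2}y_{t_3}y_{t_4}=s^{-(t_2-t_1)-(t_4-t_3)}.$$

Hence $\mathbb EY^4\le24(TN)^2$. If $N\le T$, each round has at least $N$ rounds within distance $N-1$, and $s^{-(N-1)}\ge1/e$. So $\mathbb EY^2\ge TN/e$. By (7) and (8), there is a constant $C_1\ge1$ such that

$$R^*\ge\sqrt{TN}/C_1-C_1NE\qquad(N_0\le N\le T).$$

Take $N=\lfloor T/(4C_1^4E^2)\rfloor$. If $N\ge N_0$, then $R^*\ge\sqrt{TN}/(2C_1)\ge T/(CE)$. Otherwise $T/E\le C\sqrt T$, and the classical bound suffices. $\square$

**LEMMA 3.** *If $b$ has no zero in $[0,1)$, then $R^*\ge Te^{-CE}$. Zeros on the unit circle are allowed here.*

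*Proof.* We build blocks of geometrically increasing length, each of which costs a constant amount of energy.

Write $b=b^{\rm in}b^{\rm out}$, where $b^{\rm in}$ is the monic real polynomial formed from the zeros in the closed unit disc. It is positive on $[0,\infty)$. Pólya's theorem (1928) states that a real polynomial positive on $[0,\infty)$ has only positive coefficients after multiplication by a sufficiently high power $(1+z)^N$. Let $k$ be the multiple of $(1+z)^N/b^{\rm out}$ with $k(1)=1$. This power series has radius of convergence greater than $1$, and

$$P=bk=\sum_{l=0}^DP_lz^l\qquad\text{has }P_l>0\text{ and }\sum_lP_l=1.$$

Put $\kappa=1/\sum_j|k_j|$.

Let $Q\ge2$ be an integer to be fixed below. Until then, constants do not depend on $Q$. Set $L_j=\lceil R^*\rceil Q^j$. Starting from $s_1=1$, form consecutive blocks $I_j=[s_j,s_j+L_j+D]$, and let $J$ be the number that fit in $[1,T]$. Geometric growth gives $R^*+s_j\le CL_j/Q$. On block $j\le J$, define

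$$\sigma_j=\operatorname{sgn}\theta_{s_j},\qquad y_{s_j+i}=\sigma_j\max\{1-i/L_j,\,0\}.$$

Let $y$ vanish elsewhere, and play $\ell_t=\kappa(ky)_t$ for $t\le T$.

Fix a block, drop the subscript $j$ from $s_j,L_j,\sigma_j$, and put $e_i=1+\sigma\theta_{s+i}\in[0,2]$. The total variation of $y$ through this block is $2j$. The power series $(k-1)/(1-z)$ has summable coefficients, so

$$\sum_{t\in I_j}|\ell_t-\kappa y_t|\le Cj\le Cs.$$

At the end of the block, the regret against $-\sigma$ is at most $R^*$. Earlier rounds contribute at least $-2s$ to it. Hence

$$\kappa\sum_{i=0}^L(1-i/L)e_i\le R^*+Cs\le CL/Q.$$

For $i\le L(1-Q^{-1/2})$, the weight $1-i/L$ is at least $Q^{-1/2}$. The block has at most $L/\sqrt Q+D+1$ other indices. Since $L\ge Q$, it follows that

$$\sum_{i=0}^{L+D}e_i\le CL/\sqrt Q.\tag{9}$$

On $[1,T]$ we have $a=\kappa P(1-z)y$. The sequence $(1-z)y$ equals $\sigma$ at time $s$ and $-\sigma/L$ at the next $L$ times. It vanishes on the last $D$ rounds of every block. Using $e_0\ge1$, $e_l\ge0$ and (9), we get

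$$X(I_j)=\kappa\sum_{l=0}^DP_l\Big(e_l-\frac1L\sum_{i=1}^Le_{l+i}\Big)\ge\kappa\big(P_0-C/\sqrt Q\big).$$

Fix $Q$ so that this is at least $\kappa P_0/2$. Then (6) gives $J\le CE$. Block $J+1$ does not fit, so $T\le C\lceil R^*\rceil Q^{J+1}$. Since $\lceil R^*\rceil\le2R^*$ and $E\ge4$, the claim follows. $\square$

Lemmas 1–3 and the classical bound prove all the lower bounds in Theorems 1 and 2.

### B UPPER BOUNDS

We now use $\ell$ and $h$ from (2). By convexity, the regret is at most the sum of $R([1,T])$ over the coordinates. Equation (1) gives $r_{t+1,i}\ge\sqrt c-W_t/(2\sqrt c)$. An algorithm is therefore admissible if $W_t\le2c$ for all $t$ in every coordinate. We always set $\theta_{T+1}=\theta_T$.

*Proof of the upper bounds in Theorems 1(i) and 2.* Let $\|b\|_1=\sum_j|b_j|$. Projected gradient descent from $0$ with step size $\eta$ has $W_t\le\|b\|_1\eta T$. It also has $R([1,T])\le1/(2\eta)+\eta T/2$ (Zinkevich, 2003). For Theorem 2, take $\eta=2c/T$. For Theorem 1(i), take $\eta=\min\{T^{-1/2},\,2c/(\|b\|_1T)\}$. $\square$

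From now on, $b$ has no zero on the unit circle, $b(\zeta)=0$ with $|\zeta|<1$, and $c\ge2$. Then

$$h_t=\omega_t\ell_t,\qquad\omega_t=\sqrt{c/(c+f_t(\theta_t))}\in[1/2,1].\tag{10}$$

The sequences $m,a,n,p,\pi$ are fixed filters applied to $h$, so they are bounded by $C$.

**LEMMA 4.** *For every filter $k$ there are $\eta_0,C_k>0$ with the following property. Suppose that weights $0<v_t\le1$ on a finite interval $I$ satisfy $v_t\le e^{2\eta_0|t-\tau|}v_\tau$. Then, for every bounded sequence $x$ and $\nu\in\{1,2\}$,*

$$\sum_Iv_t|(kx)_t|^\nu\le C_k\sum_Iv_t|x_t|^\nu+C_k\|x\|_\infty^\nu.$$

*Proof.* Choose $\eta_0$ so that $|k_j|=O(e^{-4\eta_0|j|})$. Jensen's inequality gives $|(kx)_t|^\nu\le\|k\|_1^{\nu-1}\sum_j|k_j||x_{t-j}|^\nu$. For each $j$, at most $|j|$ indices $t\in I$ have $t-j\notin I$. For the others, use $v_t\le e^{2\eta_0|j|}v_{t-j}$. Summing over $j$ proves the claim. $\square$

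We use only finitely many filters, so we fix one $\eta_0\le1$ for all of them. If $k(1)=0$, then $k/((1-z)b)$ is a filter, because $b$ has no zero on the circle. It maps $a$ to $kh$. The filters that produce $\pi$ and $n$ from $h$ both equal $1$ at $z=1$. Lemma 4 therefore gives

$$\sum_Iv_t(h_t-\pi_t)^2\le C\sum_Iv_ta_t^2+C,\qquad\sum_I|h_t-n_t|\le C\sum_I|a_t|+C.\tag{11}$$

**LEMMA 5.** *There are positive constants $\alpha,B_0,K,M,\Lambda$ such that, for $0<\eta\le\eta_0$, EPOCH($\eta$) plays in $[-1,1]$ and each of its initial segments $I$ satisfies*

$$X(I)\le M,\qquad R(I)\le\Lambda\big(1/\eta+\eta|I|\big).$$

*If $I$ is a completed epoch, then $|I|\ge1/\eta$ and $R(I)\le\Lambda(-2/\eta+\eta|I|)$.*

*Proof.* Choose $\alpha\le1$ so that $\alpha|\pi_t|\le1/2$ always holds. Then $|\theta_t|\le|x_t|+(1-x_t^2)/2\le1$.

Define $v_t=1-x_t^2$ in all rounds of the epoch. Differentiating $\tanh$ and using (10) gives

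$$|\ln v_{t+1}-\ln v_t|\le2\eta,\qquad|x_{t+1}-x_t|\le C\eta v_t|h_t|.\tag{12}$$

In particular, Lemma 4 applies to these weights. For a subinterval $J$ of the epoch, write $A(J)=\sum_Jv_th_t^2$ and $B(J)=\sum_Jv_ta_t^2$.

*Energy.* Summation by parts, (12) and Lemma 4 give

$$\sum_Ja_tx_t\le C+C\eta\sum_Jv_t|m_th_t|\le C+C\eta A(J).\tag{13}$$

Within a rest phase, $A(J)\le\lceil1/\eta\rceil$, so $X(J)\le C$.

For active phases we use two identities, the second of which follows from (4):

$$2a_tm_{t-1}=m_t^2-m_{t-1}^2-a_t^2,\qquad2a_t\operatorname{Re}p_t=a_t^2+|p_t|^2-|\zeta|^2|p_{t+1}|^2.$$

With $U_t=m_t^2-2|p_{t+1}|^2$, they imply

$$2a_t\pi_t\ge a_t^2+U_t-U_{t-1}.$$

Another summation by parts, with (12) and Lemma 4, gives

$$\Big|\sum_Jv_t(U_t-U_{t-1})\Big|\le C+C\eta\sum_Jv_t|U_t|\le C+C\eta A(J).$$

Combining this with (13), we find that within an active phase

$$X(J)\le C+C\eta A(J)-\tfrac\alpha2B(J).\tag{14}$$

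Choose $B_0$ so that $\alpha B_0/2$ exceeds the additive constant in (14) plus the bound for a rest phase. An active phase $J$ with $B(J)\ge B_0$, together with any initial part of the following rest phase, then contributes at most $C\eta A(J)$ to $X$.

Let $A$ be the value of the counter in Algorithm 1 at the end of $I$. Every active phase except possibly the last reaches $B_0$, and $A\le K/\eta+1$. Hence

$$X(I)\le C+C\eta A\le C(K+1).\tag{15}$$

*Regret.* By (10),

$$-\ell_t\pi_t\le-h_t^2+2|h_t||h_t-\pi_t|\le-\tfrac12h_t^2+2(h_t-\pi_t)^2.$$

Within an active phase, $B(J)\le B_0+C$. So (11) gives

$$\sum_J\ell_t(\theta_t-x_t)\le-\tfrac\alpha2A(J)+C.$$

The segment $I$ meets at most $\eta|I|+1$ active phases.

The sequence $x_t$ has regret at most $(\ln2)/\eta+\eta|I|/2$ on $I$. Indeed, $\Phi(S)=\eta^{-1}\ln\cosh(\eta S)$ satisfies $\Phi(S)\ge|S|-(\ln2)/\eta$ and $\ell_tx_t\le\Phi(S)-\Phi(S+\ell_t)+\eta/2$. Altogether,

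$$R(I)\le\Lambda\big(1/\eta+\eta|I|\big)-\tfrac\alpha2A$$

for a constant $\Lambda\ge1$ that does not depend on $K$.

Set $K=6\Lambda/\alpha$, and let $M$ be the right side of (15). A completed epoch has $|I|\ge A\ge K/\eta$, which proves the last two claims. $\square$

*Proof of the upper bound in Theorem 1(ii).* Let $\eta=\eta_0\min\{T^{-1/2},\,2^{c/M}/T\}$, and run epochs with parameters $\eta,\eta/2,\eta/4,\dots$. Suppose that $N$ epochs are completed. If $N\ge1$, then $2^{N-1}/\eta\le T$. In all cases $N\le1+c/M$. By (5) and Lemma 5,

$$W_t\le M(N+1)+C\le c+2M+C\le2c$$

for $c\ge c_0$. The gains of the completed epochs pay for the last one:

$$R([1,T])\le\Lambda\eta T+\frac\Lambda\eta\Big(2^N-2\sum_{j=0}^{N-1}2^j\Big)\le\Lambda\Big(\eta T+\frac1\eta\Big)\le C\big(\sqrt T+T2^{-c/M}\big).\qquad\square$$

**LEMMA 6.** *Suppose that $\zeta\in[0,1)$. There is a constant $\Gamma>0$ such that, for $0<\varepsilon\le1/2$, each initial segment $I$ of RECHARGE($\varepsilon$) satisfies*

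$$X(I)\le\Gamma,\qquad R(I)\le\Gamma\big(1/\varepsilon+\varepsilon|I|\big).$$

*Proof.* Here $n$ is real. Put

$$\rho=1-\varepsilon,\qquad y_t=n_t-\rho n_{t-1},\qquad\delta_t=n_t-n_{t-1},\qquad Z=\sum_I\theta_t\delta_t.$$

The algorithm ensures that $\theta_ty_t=-|y_t|$. We use a decomposition of the type introduced by Zames & Falb (1968). By (4),

$$(1-\zeta)a_t=\delta_t-\zeta\delta_{t+1}=(1-\zeta\rho)\delta_t+\zeta(y_t-y_{t+1}).\tag{16}$$

We have $\theta_t(y_t-y_{t+1})\le|y_{t+1}|-|y_t|$. Since $\zeta\ge0$, this upper bound can be inserted in (16) and summed. It gives

$$X(I)\le\beta Z+C,\qquad\beta=\frac{1-\zeta\rho}{1-\zeta}\in\Big[1,\frac1{1-\zeta}\Big].\tag{17}$$

The stopping rule gives $X(I)\ge-M-C$, so $Z\ge-C$.

Next, $\rho\delta_t=y_t-\varepsilon n_t$ and $|y_t|\ge|n_t|-\rho|n_{t-1}|$. Hence

$$\rho\,\theta_t\delta_t\le\rho\big(|n_{t-1}|-|n_t|\big)-\varepsilon\big(|n_t|+\theta_tn_t\big).$$

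Summing shows that $Z\le C$, so $X(I)\le C$ by (17). Together with $Z\ge-C$, the same sum shows that

$$\sum_I\big(|n_t|+\theta_tn_t\big)\le C/\varepsilon.\tag{18}$$

Also $\delta_t=y_t-\varepsilon n_{t-1}$, so $\theta_t\delta_t\le-|\delta_t|+2\varepsilon|n_{t-1}|$. Thus $\sum_I|\delta_t|\le C+C\varepsilon|I|$. By (16) and (11),

$$\sum_I|h_t-n_t|\le C+C\varepsilon|I|.\tag{19}$$

Finally, (10) gives

$$R(I)\le\sum_I\big(|\ell_t|+\theta_t\ell_t\big)\le2\sum_I\big(|h_t|+\theta_th_t\big)\le2\sum_I\big(|n_t|+\theta_tn_t\big)+4\sum_I|h_t-n_t|.$$

Inserting (18) and (19) proves the lemma. $\square$

*Proof of the upper bound in Theorem 1(iii).* Alternate EPOCH($\eta$) and RECHARGE($\varepsilon$) with

$$\eta=\frac{\min\{\eta_0,\Lambda/\Gamma\}}{\sqrt T},\qquad\varepsilon=\frac1{2\sqrt T}.$$

These choices give $\Gamma/\varepsilon\le2\Lambda/\eta$. Let $I$ consist of a completed epoch and the completed recharge that follows it. By Lemmas 5 and 6,

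$$X(I)\le M-M=0,\qquad R(I)\le C|I|/\sqrt T.$$

An unfinished pair has $X\le M+\Gamma$ and $R\le C\sqrt T$. Summing over pairs gives $R([1,T])\le C\sqrt T$. By (5), $W_t\le M+\Gamma+C\le2c$ for $c\ge c_0$, so the algorithm is admissible. This completes the proof of Theorem 1. $\square$
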